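# Ordinal Embedding in Too Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory for ordinal embedding (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017) puts points of $\mathbb R^d$ back into $\mathbb R^d$. We ask what an embedding still gets right when it is computed in $\mathbb R^D$, with $D$ as large as a power of the sample size $n$. For random points in dimension $d\ge2$, every embedding that respects all distance comparisons is nearly a similarity at the scales between $n^{-1/d}$ and $D^{-1/(d-1)}$, and some such embeddings are fractal at all larger scales. Local geometry therefore survives up to $D=n^{1-1/d}$, and no further. These thresholds hold up to arbitrarily small powers of $n$. We also treat triple comparisons on arbitrary samples that are sufficiently dense.

## 1 Introduction

Ordinal embedding, which goes back to Shepard (1962) and Kruskal (1964), represents items as points using only comparisons between their distances. Suppose the items are unknown points $\Omega_n=\{x_1,\dots,x_n\}\subset\mathbb R^d$. An exact embedding based on all quadruple comparisons is a map $\phi:\Omega_n\to\mathbb R^D$ that is *isotonic*:
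$$\|x-y\|<\|x'-y'\|\ \Rightarrow\ \|\phi(x)-\phi(y)\|\le\|\phi(x')-\phi(y')\|.\tag{1}$$
With triple comparisons, (1) is required only when $x=x'$, and $\phi$ is called *weakly isotonic*.

When $D=d$, Kleindessner and von Luxburg (2014) prove that isotonic maps approach similarities as the sample fills a domain. Arias-Castro (2017) extends this to triples and, for quadruples, bounds the error by a multiple of the Hausdorff distance between the sample and the domain. Ellenberg and Jain (2019) find the optimal exponent on the line. Arias-Castro, Berenfeld and Kane (2023) treat unfolding, and Coda and Arias-Castro (2026) treat spheres. In all of this work the target has the right dimension.

In practice $d$ is unknown, and raising $D$ only makes the constraints easier to satisfy; see Lohaus et al. (2019) and the experiments of Vankadara et al. (2019). The published theory on the choice of $D$ that we know of concerns dimensions that are too small (Bilu and Linial, 2005; Chatziafratis and Indyk, 2023; Arvanitakis et al., 2026). Yet a dimension that is too large also does harm. The map $x_i\mapsto(x_i,Le_i)\in\mathbb R^{d+n}$ is isotonic, and for large $L$ its image is almost a regular simplex. The analysis of Arias-Castro (2017) breaks down much earlier. It starts from a modulus of continuity (Lemma 3 there), obtained by comparing packing numbers in the source and the target. In $\mathbb R^D$ that comparison gives the Hölder exponent $d/D$, which says nothing once $D\gg\log n$.

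This leads to our question. *At which scales, if any, must an isotonic map into $\mathbb R^D$ still look like a similarity?*

Our first contribution is a rigidity theorem for random samples, valid at the scales between $n^{-1/d}$ and $D^{-1/(d-1)}$. The second is a matching construction: an isotonic map that behaves like a fractional power of the distance at all scales above $D^{-1/(d-1)}$. Together they say that neighborhoods of $K$ points, with $K$ a power of $n$, are guaranteed to keep their shape up to dimension $(n/K)^{1-1/d}$ and not beyond. The third is a version for triple comparisons and nonrandom samples, under a stronger density assumption.

The proof of rigidity plays two facts against each other. The matrix of squared embedded distances has rank at most $D+2$. It is also a radial function of $x_i-x_j$, and a radial kernel with frequencies above $\Lambda$ cannot be approximated in rank much below $\Lambda^{d-1}$. The second fact comes from the Fourier decay of the sphere, as in Falconer's (1985) work on distance sets. The difficulty is that the radial function is chosen after the sample is drawn, and we must describe it with more parameters than we have random points. We handle this by splitting it into pieces and discarding a different small set of points for each piece.

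Section 2 states the results and gives the short proofs. The rigidity theorem is proved in Section 3, and Section 4 lists what remains open.

## 2 Theory

Throughout, $d\ge2$ is fixed. The *distortion at scale $r$* of a map $\phi:\Omega\to\mathbb R^D$, denoted $\Delta(\phi,r)$, is the infimum of the $\epsilon>0$ for which some $\lambda\ge0$ satisfies
$$\big|\,\|\phi(x)-\phi(y)\|-\lambda\|x-y\|\,\big|\le\epsilon\lambda r\quad\text{for all }x,y\in\Omega\text{ with }\|x-y\|\le r.\tag{2}$$
The same $\lambda$ must serve everywhere in $\Omega$. We allow $\lambda=0$ because constant maps satisfy (1).

Suppose (2) holds with $\epsilon$ small, and a ball of diameter $r$ contains a sample simplex with inradius of order $r$. Then on that ball $\phi$ is within $O(\sqrt\epsilon\,\lambda r)$ of a similarity from $\mathbb R^d$ into $\mathbb R^D$. To see this, compare $\phi$ with its affine interpolant on the simplex, using the identity $\|\sum a_ip_i\|^2=-\frac12\sum a_ia_j\|p_i-p_j\|^2$, valid when $\sum a_i=0$.

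Our sampling model is the following:
$$\begin{gathered}x_1,\dots,x_n\text{ are iid from a bounded density }f\text{ with bounded support,}\\ \text{and }f\text{ is bounded away from }0\text{ on some ball.}\end{gathered}\tag{3}$$

### 2.1 Rigidity at small scales

**Theorem 1.** *Assume (3) and fix $\eta\in(0,1)$. There is $c=c(d,f,\eta)>0$ such that the following holds when $r\le c$ and $n\ge r^{-d-\eta}$. With probability at least $1-r$, every isotonic map $\phi:\Omega_n\to\mathbb R^D$ with*
$$D\le r^{-(d-1)+\eta}$$
*satisfies $\Delta(\phi,r)\le r^c$.*

We will prove slightly more. Call $\phi$ *$\delta$-isotonic* if the conclusion of (1) holds whenever $\|x-y\|^2+\delta<\|x'-y'\|^2$.

**Proposition 1.** *Theorem 1 holds simultaneously for all $r^{d+2}$-isotonic maps $\phi:\Omega\to\mathbb R^D$, where $\Omega$ is any finite set containing $\Omega_n$.*

### 2.2 Fractal embeddings at larger scales

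**Theorem 2.** *Assume (3) and let $1/n\le r\le1$. There are $\alpha=\alpha(d)\in(0,1)$ and $C=C(d,f)$ such that, with probability at least $1-C/n$, some map $\phi:\Omega_n\to\mathbb R^D$ with*
$$D\le C\big(r^{-(d-1)}+\log^dn\big)$$
*satisfies (1) with strict inequalities, as well as*
$$\frac1C\le\frac{\|\phi(x)-\phi(y)\|}{\|x-y\|\,(\|x-y\|+r)^{-\alpha}}\le C\quad\text{for all distinct }x,y\in\Omega_n.\tag{4}$$

Above the scale $r$, the image thus looks like a set of dimension $d/(1-\alpha)$. The building blocks are the spherical waves in the classical theory of screw functions (Schoenberg, 1938; von Neumann and Schoenberg, 1941). Summing over dyadic scales is the device of Assouad (1983), whose embeddings have bounded dimension but need not preserve the order of distances.

*Proof.* By scaling, assume that the support lies in $B(0,1/2)$. Let $\omega$ be uniform on the unit sphere. Define $\Phi_t(x)$ to be the function $\omega\mapsto e^{it\langle\omega,x\rangle}$, and regard complex $L^2(\mathbb S^{d-1})$ as a real Hilbert space. With $s=\|x-y\|$, we have $\|\Phi_t(x)-\Phi_t(y)\|^2=2-2\,\mathbb E\cos(ts\omega_1)$. The derivative of this expression with respect to $s^2$ is $t^2\psi(ts)$, where
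$$\psi(u)=\mathbb E[\omega_1\sin(u\omega_1)]/u.$$
Note that $1/(2d)\le\psi\le1/d$ on $(0,1]$, and that $|\psi(u)|\le1/u$.

Let $\Phi(x)$ be the direct sum of $x$ and the vectors $\sqrt\alpha\,t^{\alpha-1}\Phi_t(x)$, over $t\in\{1,2,4,\dots\}$ with $t\le1/r$. Then $\|\Phi(x)-\Phi(y)\|^2=F(s^2)$, where
$$F'(s^2)=1+\alpha\sum_tt^{2\alpha}\psi(ts).$$
Take $\alpha\le1/4$ and put $T=\min(1/s,1/r)$. The constant term and the terms with $t\le T$ add up to a quantity of order $T^{2\alpha}$, with constants depending only on $d$. The other terms occur only when $T=1/s$, and their absolute values add up to at most $\alpha T\sum_{t>T}t^{2\alpha-1}\le4\alpha T^{2\alpha}$. For $\alpha$ small enough, therefore, $F'(s^2)\asymp(s+r)^{-2\alpha}$. So $\Phi$ satisfies (4), and $F'$ is bounded below by a positive constant.

To get $\phi$, replace each exponential with its Taylor polynomial of degree $\lceil C(t+\log n)\rceil$, so that $\|\phi-\Phi\|\le n^{-6}$ uniformly. Polynomials of degree at most $k$ span a space of dimension $O(k^{d-1})$ on the sphere. Summing over $t$ gives the bound on $D$.

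Given the other points, $\|x_i-x_j\|^2$ has a bounded density as a function of $x_i$. By a union bound, with probability at least $1-C/n$ the squared distances are $n^{-5}$-separated from one another and from $0$. The truncation changes squared distances by $O(n^{-6})$, so for large $n$ it preserves both their order and (4). ∎

**Corollary 1.** *Assume (3). Let $D=\lceil n^a\rceil$ and $r=n^{-b}$, where $a>0$ and $0<b<1/d$. Let $\Delta_n$ be the supremum of $\Delta(\phi,r)$ over isotonic maps $\phi:\Omega_n\to\mathbb R^D$.*

1. *If $a<(d-1)b$, then $\Delta_n\to0$ in probability.*
2. *If $a>(d-1)b$, then $\Delta_n$ exceeds a positive constant with probability tending to 1.*

In particular, some scale $n^{-b}$ above the typical spacing $n^{-1/d}$ is rigid when $a<1-1/d$, and none is when $a\geq1-1/d$.

*Proof.* The first part follows from Theorem 1. For the second, apply Theorem 2 at a scale $n^{-b'}$ with $b<b'<\min(1,a/(d-1))$. Fix $\theta\le1/4$. With probability tending to 1, the sample has a pair at distance in $[r/2,r]$ and another at distance in $[\theta r/2,\theta r]$. If (2) holds with $\epsilon=\theta$, the first pair gives $\lambda\le Cr^{-\alpha}$ and the second gives $\lambda\ge(\theta r)^{-\alpha}/C$, with $C$ independent of $\theta$. These are incompatible for small $\theta$. ∎

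### 2.3 Triple comparisons and arbitrary samples

**Theorem 3.** *Fix $\eta\in(0,1)$ and an open ball $B$, and let $4B$ be the concentric ball with four times the radius. There is $c>0$ such that the following holds for $r\le c$. If every point of $4B$ is within $r^{d+3}$ of a finite set $\Omega$, and $\phi:\Omega\to\mathbb R^D$ is weakly isotonic with $D\le r^{-(d-1)+\eta}$, then $\Delta(\phi|_{\Omega\cap B},r)\le r^c$.*

We pass from triples to quadruples along a chain of lengthening steps. This is a quantitative form of Lemma 6 of Kleindessner and von Luxburg (2014), in the spirit of Lemma 4 of Arias-Castro (2017).

*Proof.* Put $\epsilon=r^{d+3}$. Let $\hat\phi(x)$ be the value of $\phi$ at a point of $\Omega$ nearest to $x$. On $4B$,
$$\|x-y\|+5\epsilon\le\|x-z\|\ \Rightarrow\ \|\hat\phi(x)-\hat\phi(y)\|\le\|\hat\phi(x)-\hat\phi(z)\|.\tag{5}$$
We claim that $\hat\phi$ is $O(\epsilon)$-isotonic on $B$. To check this we may take $B=B(0,1)$.

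Consider points of $B$ with $a=\|x-y\|$, $b=\|x'-y'\|$ and $b^2-a^2\ge80\epsilon$. Let $m=\lceil4/b\rceil\ge3$ and $a'=\max(a,b/2)$. Since $b-a'\ge40\epsilon/b\ge5(m+1)\epsilon$, the lengths $a'+5i\epsilon$, $1\le i\le m$, lie in $[b/2,b-5\epsilon]$. Their sum lies in $[2,6)$, and none exceeds the sum of the others. Hence some planar polygonal path from $y$ to $x'$ has these successive edge lengths, and it stays in $4B$. Applying (5) at each vertex proves the claim.

Now choose a realization $\Omega'$ of a large uniform sample from $B$ for which the conclusion of Proposition 1 holds, and apply it to $\hat\phi$ on $\Omega'\cup(\Omega\cap B)$. ∎

*Remark.* Randomness is essential in Theorem 1. Take $n$ points of a grid with mesh $h\ll r$. Random sign vectors provide unit vectors $\xi_x$ in dimension $O((r/h)^4\log n)$ with $|\langle\xi_x,\xi_y\rangle|\le h^2/(5r^2)$ for $x\ne y$. Distinct squared grid distances differ by at least $h^2$, so $x\mapsto(x,r\xi_x)$ is isotonic. Its distortion at scale $r$ is bounded below.

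## 3 More proofs

It remains to prove Proposition 1. Constants may depend on $(d,f,\eta)$, and $r$ is taken small enough. After a translation and a dilation, $f$ is bounded below on $Q=[-1/2,1/2]^d$. The hypotheses then read $n\ge r^{-d-\eta}/C$ and $D\le Cr^{-(d-1)+\eta}$, and $\phi$ is $\delta$-isotonic with $\delta=Cr^{d+2}$.

**Parameters.** Let $\ell$ be the largest power of 2 with $16\sqrt d\,\ell\le r$, and set
$$q=\lceil\ell^{-\eta/(8d)}\rceil,\qquad N=q^4\ell^{-d},\qquad\sigma=\frac{q\ell}N,\qquad\zeta=\frac{\ell^2}{\sqrt{qN}}.$$
We write $a\lesssim b$ for $a\le C(\log N)^Cb$. A quantity is *negligible* if it is $O(\ell^k)$ for every $k$. Because $d\ge2$,
$$N\sigma\le q^2\ell\le1,\qquad N^{3/2}\sigma\ge q^3,\qquad N^2\sigma\ge N\ell\ge\ell^{1-d},\qquad\delta=o(\sigma).\tag{6}$$
Fix a power of two $A\ge64\sqrt d$, and let $J=\lceil64d(d+2)/\eta\rceil$, so that $q^{-J/8}\le\zeta$. For $0\le j\le J$, define
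$$\Lambda_j=\frac{A^j}{q\ell},\qquad R_j=\frac1{2A^j},\qquad I_j=\Big[-\frac{4R_j}A,\frac{4R_j}A\Big]^d.$$
Then
$$\ell^{-1/2}\le\Lambda_j\le\frac C{q\ell},\qquad D\le\frac{\Lambda_j^{d-1}}q.\tag{7}$$
Fourier transforms use the characters $e^{2\pi i\langle\xi,z\rangle}$. Fix a radial Schwartz function $\kappa$ with $0\le\hat\kappa\le1$, where $\hat\kappa=1$ on $B(0,1)$ and $\hat\kappa=0$ outside $B(0,2)$. Put $\kappa_j(z)=\Lambda_j^d\kappa(\Lambda_jz)$.

**Selected points.** Divide $Q$ into *cells* of side $\ell$. Write $f$ as a mixture having the uniform density on $Q$ as a component. By Chernoff's bound, with probability at least $1-r/2$ every cell receives at least $2q^4$ points from that component. Condition on the component and the cell of each point, and keep the first $2q^4$ such points in each cell.

This gives independent *selected points* $u_1,\dots,u_N,v_1,\dots,v_N$. Each is uniform in its cell, and every cell has $q^4$ points of each kind. In particular, the densities of the $u_i$ add up to $N1_Q$, and likewise for the $v_k$.

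**Matrices.** For a function $p(x,y)$, let $[p]$ be the matrix $(p(u_i,v_k))$. A function $h$ on $\mathbb R^d$ also stands for $h(x-y)$. We write $\|h\|_2$ for its norm in $L^2(\mathbb R^d)$, and $\|\cdot\|_I$ for the norm of $L^2(I\times I)$.

Split each cell into $q^4$ parts of equal volume, one for each of its points of a given kind. This identifies an $N\times N$ matrix $Z$ with a function on $Q\times Q$, and $\|Z\|_Q=\|Z\|_F/N$. The usual operator norm is $\|Z\|$. Let $\Pi$ denote averaging over products of two cells.

**Shells.** Partition $\mathbb R^d$ into consecutive shells centered at the origin, each of volume $\sigma$ and containing its inner boundary. Keep those inside $B(0,1)$. A *step function* is a linear combination of their indicators.

### 3.1 Auxiliary results

We use two known inequalities. The first is a standard consequence of the bounded differences inequality (McDiarmid, 1989).

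**Lemma 1.** *Suppose a random vector has $k$ independent coordinates and belongs to a set $\mathcal A$ with probability at least $1/2$. Then, with probability at least $1-2e^{-t^2/(2k)}$, it can be moved into $\mathcal A$ by altering at most $t$ coordinates.*

**Lemma 2.** *For $N\ge2$ independent bounded random vectors $a_i$ in a Hilbert space,*
$$\mathbb E\Big\|\sum a_i\otimes a_i\Big\|\le2\Big\|\sum\mathbb E\,a_i\otimes a_i\Big\|+C\log N\ \mathbb E\max_i\|a_i\|^2.$$

Lemma 2 follows by symmetrization from Rudelson's (1999) bound $\mathbb E\|\sum\pm a_i\otimes a_i\|\le C\sqrt{\log N}\max\|a_i\|\,\|\sum a_i\otimes a_i\|^{1/2}$, in which the signs are random and the vectors are fixed.

The exponent $d-1$ enters through the next lemma.

**Lemma 3.** *Let $E$ be a union of shells, of volume $\beta$, and let $K=1_E-1_E*\kappa_j$. Then*
$$\mathbb E\,\big\|[K]\big\|\lesssim N\Lambda_j^{-(d-1)/2}\int_E\|z\|^{-(d-1)/2}dz+\sqrt{N\beta}+1.\tag{8}$$

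*Proof.* We have $|K|\le C$ and $\|K\|_2^2\le\beta$. Let $a_i$ be the rows of $[K]$, and let $\Gamma$ be the Gram matrix of the functions $K(\cdot-v_k)$ in $L^2(\mathbb R^d)$. Given the $v_k$, the rows are independent and $\sum\mathbb E\,a_i\otimes a_i\preceq N\Gamma$. Chernoff's bound gives $\mathbb E\max\|a_i\|^2\lesssim N\beta+1$. By Lemma 2,
$$\mathbb E\|[K]\|^2\lesssim N\,\mathbb E\|\Gamma\|+N\beta+1.$$
A second application, to the vectors $K(\cdot-v_k)$, gives $\mathbb E\|\Gamma\|\lesssim N\|\hat K\|_\infty^2+\beta$ by Plancherel's theorem.

Finally, $\hat K$ vanishes on $B(0,\Lambda_j)$, and $|\hat K|\le|\widehat{1_E}|$. The mean of $e^{2\pi i\langle\xi,z\rangle}$ over the sphere $\|z\|=s$ is at most $C(s\|\xi\|)^{-(d-1)/2}$ in modulus. Integrating this over $E$ bounds $\|\hat K\|_\infty$ as required. ∎

### 3.2 Sampling radial functions

We now need bounds that hold for all step functions at once. Deleting a few rows and columns to control an operator norm is familiar from sparse random graphs (Feige and Ofek, 2005). Here Lemma 1 chooses what to delete.

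**Lemma 4.** *With probability at least $1-r/2$, the following hold for every step function $h$ and every $j\le J$.*

(a) *The sum of $h(a-a')^2$ over pairs of distinct selected points is at most $CN^2\|h\|_2^2$. Moreover, $\big|\|[h]\|_{I_j}^2-\|h\|_{I_j}^2\big|\lesssim q^{-3}\|h\|_2^2$.*

(b) $\|\Pi[h]-\Pi h\|_Q\lesssim q^{-1/4}\|h\|_2$.

(c) *There is a decomposition $[h-h*\kappa_j]=T+T'$ with*
$$\|T\|\lesssim N\Lambda_j^{-(d-1)/2}\|h\|_2,\qquad\|T'\|_Q\lesssim q^{-1/4}\|h\|_2.$$

*Proof.* Let $E$ be a union of shells, of volume $\beta$. Join two distinct selected points when their difference lies in $E$. Given one point, its degree is a sum of independent indicators with mean at most $2N\beta$. So all degrees are at most $C(N\beta+\log^2N)$, except with probability $e^{-\log^2N}$.

Disjoint pairs of points are independent. Hence the number of edges in any prescribed family of pairs has variance at most $C(N^2\beta+N^3\beta^2)$, and standard deviation at most $C\sqrt N(N\beta+1)$.

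**One shell.** Consider the following families: all pairs, the pairs $(u_i,v_k)$, and for each $j$ the pairs $(u_i,v_k)$ in $I_j\times I_j$. For a single shell, with probability at least $1/2$, all these edge counts are within $C\sqrt N$ of their means and all degrees are at most $C\log^2N$.

By Lemma 1, the actual configuration is within $\sqrt N\log N$ alterations of such a configuration, except with probability $2e^{-(\log^2N)/4}$. Its own degrees obey the same bound, as noted above. Taking a union bound over shells, we may assume that every count differs from its mean by
$$\lesssim\sqrt N\le q^{-3}N^2\sigma.\tag{9}$$
Each mean is at most $4N^2\sigma$. Multiplying by $h^2$ and summing over shells gives (a).

**At most $N/q$ shells.** Let $E$ consist of $m\le N/q$ shells, so that $\beta=m\sigma\le\ell$. With suitable constants, the following hold together with probability at least $1/2$:

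- all degrees are $\lesssim N\beta+1$;
- the number of ones in $[1_E]$ is within $C\sqrt N(N\beta+1)$ of its mean;
- $\|\Pi[1_E]-\Pi1_E\|_Q^2\le C\beta/q^4$;
- for each $j$, the norm $\|[1_E-1_E*\kappa_j]\|$ obeys the bound (8).

The third item follows from Markov's inequality, since each of the $q^8$ entries in a product of cells is independent of all but at most $2q^4$ of them.

Apply Lemma 1 with $t=\sqrt{Nm}\log N$. The failure probability is at most $2e^{-m(\log^2N)/4}$, and there are at most $N^{Cm}$ choices of $E$. We may thus assume that, for every such $E$, altering at most $t$ points produces a configuration with the four properties. Call the corresponding rows and columns *altered*. They depend on $E$. By (6),
$$\frac{t(N\beta+1)}{N^2\beta}=\frac tN+\frac t{N^2m\sigma}\lesssim q^{-1/2}.\tag{10}$$

In the new configuration, the altered rows and columns of $[1_E]$ contain $\lesssim q^{-1/2}N^2\beta$ ones, by the degree bound and (10). The same is true in the actual configuration. Indeed, the unaltered entries agree, and the two totals differ by $\lesssim q^{-1/2}N^2\beta$, by the second item and by (9) summed over the shells of $E$. The two versions of $[1_E]$ therefore differ by $\lesssim q^{-1/4}\sqrt\beta$ in $\|\cdot\|_Q$. With the third item, this proves (b) for $h=1_E$.

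Next, write $[1_E-1_E*\kappa_j]=T_E+T'_E$, where $T'_E$ retains the entries in altered rows and columns. The matrix $T_E$ is the same in both configurations. Setting rows and columns to zero does not increase the operator norm, so $\|T_E\|$ obeys the bound (8).

All cells contain equally many points and $\Lambda_j\ell\le1$, so $\sum_k|\kappa_j(z-v_k)|\le CN$ for all $z$, and likewise for the $u_i$. Each row and column of $[1_E*\kappa_j]$ thus has absolute sum at most $CN\beta$. Consequently,
$$\sum_{i,k}|(T'_E)_{ik}|\lesssim q^{-1/2}N^2\beta.\tag{11}$$

**Any union of shells.** List the shells of $E$ by radius and cut the list into groups $E_1,\dots,E_k$, all but the last having exactly $N/q$ shells. Full groups have volume $\ell$, so $k\le1+\beta/\ell\le C/\ell$.

On a product of two cells, $x-y$ stays in an annulus whose part inside $B(0,1)$ has volume $O(\ell)$. It therefore meets only $O(1)$ groups. So the errors in (b) for the groups have supports with bounded overlap, and (b) follows for $1_E$.

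Set $T=\sum T_{E_i}$ and $T'=\sum T'_{E_i}$. The entries of $T'$ are bounded by $1+\|\kappa\|_{L^1}$, because the groups are disjoint. Hence (11) gives $\|T'\|_Q^2\lesssim q^{-1/2}\beta$. By Cauchy–Schwarz, $\int_E\|z\|^{-(d-1)/2}dz\le C\sqrt\beta$, and so
$$\|T\|\lesssim N\Lambda_j^{-(d-1)/2}\sqrt\beta+\sqrt{N\beta/\ell}+\beta/\ell+1.$$
By (6) and $\sigma\le\beta\le C$, the last three terms are $O(N\ell^{(d-1)/2}\sqrt\beta)$. This proves (c) for $1_E$.

**Any step function.** Write $h=\int_0^\infty(1_{\{h>s\}}-1_{\{h<-s\}})\,ds$ and integrate the bounds just obtained. This proves (b) and (c), since
$$\int_0^\infty\operatorname{vol}\{|h|>s\}^{1/2}ds\le\int_0^{\|h\|_2/\sqrt\sigma}\min(C,\|h\|_2/s)\,ds\lesssim\|h\|_2.$$
The total failure probability is $e^{-\Omega(\log^2N)}\le r/2$. ∎

From now on we work on the event of Lemma 4, and the argument is deterministic.

Let $\mathcal T_j$ be the space of real trigonometric polynomials $p(x,y)$ with frequencies $(\xi,\xi')\in\mathbb Z^{2d}$ such that $\|\xi\|,\|\xi'\|\le3\Lambda_j$. Fix a smooth $\chi_j:\mathbb R^d\to[0,1]$ that equals 1 on $I_j$ and is supported in $2I_j$.

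**Lemma 5.** *Let $p\in\mathcal T_j$ and let $h$ be a step function.*

(a) *We have $\|p\|_Q\le2\|[p]\|_Q$, and*
$$\big|\,\|[h]-[p]\|_{I_j}^2-\|h-p\|_{I_j}^2\big|\lesssim q^{-1/4}\big(\|h\|_2^2+\|p\|_Q^2\big).$$

(b) *If $|F|\le C$ on $\mathbb R^d$, then $\chi_j(x)(F*\kappa_j)(x-y)\chi_j(y)$ differs negligibly, uniformly on $Q\times Q$, from an element of $\mathcal T_j$.*

*Proof.* (a) The change in $p$ under a displacement of at most $\ell$ in each coordinate is bounded pointwise by $\sum_{\gamma\ne0}\ell^{|\gamma|}|\partial^\gamma p|/\gamma!$. By Parseval's identity, this function has norm at most $(e^{C\Lambda_j\ell}-1)\|p\|_Q$. Thus
$$\|[p]-p\|_Q+\|\Pi p-p\|_Q\le Cq^{-1}\|p\|_Q.$$
This gives the first claim. For the second, expand both squares. Lemma 4(a) and the last display handle the quadratic terms. For the cross terms on $I_j\times I_j$, the last display and Lemma 4(b) give
$$\langle[h],[p]\rangle\approx\langle[h],\Pi p\rangle=\langle\Pi[h],p\rangle\approx\langle\Pi h,p\rangle\approx\langle h,p\rangle,$$
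with errors $\lesssim q^{-1/4}\|h\|_2\|p\|_Q$.

(b) Consider the Fourier coefficient at $(\xi,\xi')$, where by symmetry $\|\xi\|\ge\|\xi'\|$, and suppose $\|\xi\|>3\Lambda_j$. It is bounded by a constant times the $L^1$ norm of $\kappa_j*(\chi_je^{-2\pi i\langle\xi,\cdot\rangle})$. The Fourier transform of this function is $\hat\kappa(\cdot/\Lambda_j)\hat\chi_j(\cdot+\xi)$. It is supported in $B(0,2\Lambda_j)$ and is $O(\|\xi\|^{-k})$ for every $k$, as is each of its derivatives. The $L^1$ norm therefore also decays faster than any power of $\|\xi\|$. By (7), the sum of these coefficients is negligible. ∎

### 3.3 Proof of Proposition 1

Write $M(x,y)=\|\phi(x)-\phi(y)\|^2$. Any matrix of values of $M$ has rank at most $D+2$.

**The distance profile.** Define the nondecreasing function
$$g(s)=\max\{\|\phi(x)-\phi(y)\|:x,y\in\Omega,\ \|x-y\|\le s\}.$$
For a pair at distance $s$, we have
$$g(s')^2\le M(x,y)\le g(s)^2\quad\text{whenever }s'=0\text{ or }s'^2+\delta<s^2.\tag{12}$$
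If $g(r)=0$, then (2) holds with $\lambda=0$. Otherwise, rescale $\phi$ so that $g(r)=r$.

We claim that $g(s+r/4)\le g(s)+r$ for $s\le1/2$. This is clear if $s\le r/2$. Otherwise, mark the positions $0$, $s-r/8$ and $s+r/2$ on a segment in $Q$, and choose sample points $x,y,z$ within $r/16$ of them. Then $\|x-y\|\le s$, $\|y-z\|\le r$ and $\|x-z\|\ge s+3r/8$. The claim follows from (12) and the triangle inequality.

Consequently, the bounded function $G(z)=g(\min(\|z\|,1/2))^2$ satisfies
$$|G(z+u)-G(z)|\le C(\|u\|+r)(\|z\|+\|u\|+r).$$
Split it into a smooth part and a remainder, and measure the latter:
$$S_j=G*\kappa_j,\qquad W_j=G-S_j,\qquad e_j=\|W_j\|_{L^2(B(0,R_j))}.$$
Derivatives of $\kappa_j$ integrate to zero, so $\|\nabla^kS_j(z)\|\le C\Lambda_j^{k-1}(\|z\|+1/\Lambda_j)$ for $1\le k\le4$. As $S_j$ is smooth and radial, this implies $\|\nabla S_j(z)\|\le C\|z\|$. Thus $S_j$ is a $C$-Lipschitz function of $\|z\|^2$. It also implies that, for some $|b_j|\le C$,
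$$\big|S_j(z)-S_j(0)-b_j\|z\|^2\big|\le Cq^{-2}r^2\quad\text{when }\|z\|\le2r.\tag{13}$$
The goal is to show that $W_J$ and $S_J(0)$ are small. We fix $j$ and drop it from the notation.

**Approximation by a step function.** On each shell that meets $B(0,R/2)$, let $h$ be the mean of $W$. On the same shell, let $w$ be the oscillation of $S$ there, plus the oscillation of $G$ over that shell and its predecessor. Set $h=w=0$ elsewhere. Then $|h|\le C$ and $\|h\|_2\le e$.

Across each shell $\|z\|^2$ increases by at least $\sigma/C>\delta$. By (12), for differences in $B(0,R/2)$,
$$|W-h|\le w,\qquad|M(x,y)-(S+h)(x-y)|\le w(x-y).\tag{14}$$

To bound $w$, group consecutive shells into runs $H_1,H_2,\dots$ of volume $\tau=q\sigma$. The increment of $\|z\|^2$ across $H_i$ is of order $a_i=\tau^{2/d}i^{2/d-1}$. The increment of $G$ across $H_1$ is at most $r^2$. For $i\ge2$, monotonicity bounds its increment across $H_i$ by the difference of its means on $H_{i+1}$ and $H_{i-1}$, hence by
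$$Ca_i+2\tau^{-1/2}\|W\|_{L^2(H_{i-1}\cup H_{i+1})}.$$
For a monotone function, the squared increments across the shells of a run add up to at most the squared increment across the run. Also $\sum_{i\le C/\tau}a_i^2\lesssim\tau^{4/d}+\tau\le\ell^4+\tau$. Therefore
$$\|w\|_2^2\lesssim e^2/q+\sigma\ell^4+\sigma\tau\lesssim e^2/q+\zeta^2,\tag{15}$$
where we used $q^2\ell\le1$ and $\sigma\tau=\ell^{d+2}/(qN)$.

**Contraction.** We now prove that, for $j<J$,
$$e_{j+1}\lesssim q^{-1/8}e_j+\zeta.\tag{16}$$
Let $X$ and $Y$ be the diagonal matrices with entries $\chi(u_i)$ and $\chi(v_k)$. The space $\mathcal T$ is a tensor product, so the orthogonal projection onto $\{[p]:p\in\mathcal T\}$ has the form $Z\mapsto PZP'$, with $P,P'$ orthogonal projections. Define
$$\mathcal LZ=XZY-PXZYP'.$$
This map does not increase the Frobenius norm, and it at most doubles the rank and the operator norm. It involves only entries with $u_i,v_k\in2I$, where (14) applies. By Lemma 5(b), $\mathcal L[S]$ and $\mathcal L[h*\kappa_j]$ are negligible.

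Let $Z=\mathcal L[M]$, which has rank at most $2(D+2)$. By (14), (15) and Lemma 4(a),
$$\|Z-\mathcal L[h]\|_Q\lesssim q^{-1/2}e+\zeta.\tag{17}$$
Lemma 4(c) then gives $Z=\mathcal LT+Z'$ with $\|Z'\|_Q\lesssim q^{-1/4}e+\zeta$. Taking the Frobenius inner product with $Z$, we get
$$\|Z\|_F\le\sqrt{\operatorname{rank}Z}\,\|\mathcal LT\|+\|Z'\|_F.$$
By (7), the first term is $\lesssim N\sqrt D\,\Lambda^{-(d-1)/2}e\le Nq^{-1/2}e$. Combining this with (17) gives $\|\mathcal L[h]\|_Q\lesssim q^{-1/4}e+\zeta$.

Choose $p\in\mathcal T$ with $[p]=PX[h]YP'$. Lemmas 4(a) and 5(a) give $\|p\|_Q\le Ce$. On $I\times I$ we have $[h]-[p]=\mathcal L[h]$. So Lemma 5(a), (14) and (15) yield
$$\|W-p\|_I\lesssim q^{-1/8}e+\zeta.$$
By Fubini's theorem, there is $y\in I/4$ such that $W(\cdot-y)-p(\cdot,y)$ obeys the same bound in $L^2(I)$.

Apply to this function the operator $F\mapsto F-F*\kappa_{j+1}$, which is a contraction of $L^2(\mathbb R^d)$. It annihilates $p(\cdot,y)$ and $S_j$, so the result is $W_{j+1}(\cdot-y)$. Values outside $I$ contribute negligibly on $I/2$, because $|W|+|p|\le\ell^{-C}$, the kernel $\kappa$ decays rapidly, and $\Lambda\ge\ell^{-1/2}$. Since $y+B(0,R_{j+1})\subset I/2$, this proves (16).

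As $e_0\le C$ and $J$ is a constant, iterating (16) gives
$$e_J\lesssim q^{-J/8}+\zeta\lesssim\zeta.\tag{18}$$

**The value at the origin.** Take $j=J$. Consider the matrix with entries $M(u_i,u_k)-S(u_i-u_k)$, indexed by the $N'\asymp N$ points $u_i$ in $I$. By Lemma 5(b), it differs negligibly from a matrix of rank at most $D+2+C\Lambda^d\le N'/2$.

Its diagonal entries all equal $-S(0)$. Its off-diagonal entries are bounded by $|h|+w$, so by Lemma 4(a), (15) and (18) they have Frobenius norm $\lesssim N\zeta$. But the identity matrix is at Frobenius distance at least $\sqrt{N'/2}$ from every matrix of rank at most $N'/2$. Hence
$$|S(0)|\lesssim\sqrt N\,\zeta\le q^{-1/2}r^2.\tag{19}$$

**Conclusion.** Together, (13), (18) and (19) give
$$\big\|G(z)-b\|z\|^2\big\|_{L^2(B(0,2r))}\lesssim q^{-1/2}r^{2+d/2}.$$
Let $\nu=q^{-1/(2d)}$ and $s\le r$. By monotonicity, $g(s)^2$ is at most the mean of $G$ over $\{s\le\|z\|\le s+\nu r\}$, a set of volume at least $(\nu r)^d/C$. Therefore
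$$g(s)^2-bs^2\lesssim(\nu+q^{-1/2}\nu^{-d/2})r^2\lesssim\nu r^2.$$
The matching lower bound follows by averaging over $\{s-\nu r\le\|z\|\le s\}$, or from $g\ge0$ when $s<\nu r$.

Taking $s=r$ shows that $|b-1|\lesssim\nu$. By (12), every pair in $\Omega$ at distance $s\le r$ now satisfies $|M(x,y)-s^2|\lesssim\nu r^2$. Thus $\Delta(\phi,r)\lesssim\sqrt\nu$, which gives $\Delta(\phi,r)\le r^c$ for a small enough $c>0$. ∎

## 4 Discussion

An exact ordinal embedding of a random sample can use polynomially many superfluous dimensions and still reproduce the shape of small neighborhoods. Corollary 1 determines the exponent of this trade-off. Three questions are not settled here.

- Can the factors $r^{\pm\eta}$ in Theorem 1 be removed, so as to reach neighborhoods with a bounded number of points? We also made no attempt to optimize the exponent $c$.
- Do triple comparisons on a random sample enforce local rigidity all the way to $D=n^{1-1/d}$? Theorem 3 gives the same critical scale, but only for $D$ up to a smaller power of $n$.
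- What is the threshold for the worst sample with a given Hausdorff distance to its domain? The grid example shows that the rigid scales differ from those of a random sample.
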